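\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\E}{E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}
\numberwithin{equation}{section}

\title{High-dimensional bootstrap for arbitrary functions of a sample mean under a Poincar\'e inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koike found that high dimensionality can improve the accuracy of the bootstrap for the largest coordinate of a sample mean. We show that a blessing of this kind holds for every fixed measurable function of the centered sample mean, provided that the observations are i.i.d.\ and satisfy a Poincar\'e inequality relative to their covariance matrix with a bounded constant. This class contains all log-concave distributions. The only change to Efron's bootstrap is to divide each bootstrap sum by the standard deviation of its resampling counts. With $n$ observations in $\R^d$, the rescaled bootstrap estimates the probability of each fixed Borel set with mean error $O(n^{-1/2}+\sqrt d/n)$. It is therefore consistent for $d=o(n^2)$, whereas normal approximation and the ordinary bootstrap can both fail once $d/n\to\infty$. For all $n$ and $d$, the rate, truncated at one, is minimax optimal over log-concave data among all estimators of the sampling distribution by a probability measure. The proof rests on a dimension-free integration by parts formula for sums, obtained by iterating Stein kernels.
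\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be i.i.d.\ random vectors in $\R^d$ with mean $\mu$ and covariance matrix $\Sigma$. Set
\[
S_n:=\frac1{\sqrt n}\sum_{i=1}^n(X_i-\mu),\qquad T_n:=T(S_n),
\]
where $T:\R^d\to\R$ is a given Borel function. Tests and confidence regions for $\mu$ require an estimate of the law of $T_n$. We ask how large $d$ may be if the bootstrap is to provide such an estimate whatever $T$ is.

When $T(x)=\max_jx_j$, Chernozhukov, Chetverikov and Kato \cite{CCK13} showed that $d$ may grow exponentially with a power of $n$; see \cite{CCKK26,LM26} for the latest rates. Deng and Zhang \cite{DZ20} drew attention to the benefit of matching third moments. Koike \cite{Ko24} explained this benefit by an asymptotic expansion based on Stein kernels, and discovered a blessing of dimensionality. If $\Sigma$ is well conditioned with equal diagonal entries, the coverage error of the third-moment matching wild bootstrap is smaller than the generic error of normal approximation by a factor $n^{-1/2}+d^{-1/2}$, up to logarithms. His argument relies on the geometry of rectangles and on the fact that $T_n$ is close to its Gaussian analog.

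Much less is known for other statistics. The bounds for balls and convex sets in \cite{Zh20,FK24} need at least $d=o(n)$ for isotropic data. Giessing and Fan \cite{GF23} treat $\ell_p$-norms. The moment matching couplings of \cite{CMU26} compare a Borel set with an enlargement of it, and concentration inequalities give conservative confidence regions \cite{ABR10,MS26}. Indeed, there are good reasons to expect trouble when $d\gg n$. The law of $S_n$ can be almost singular with respect to every centered Gaussian law, and the bootstrap law is carried by a random subspace of dimension less than $n$. Failures of the bootstrap in regression when $d$ is proportional to $n$ are documented in \cite{EP18}.

We show that the bootstrap nevertheless works in this regime, after a scalar correction. Let $N_i$ be the number of times that $X_i$ appears in an Efron resample, and let $\bar X$ and $\bar X^*$ be the means of the sample and the resample. Define
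\begin{equation}\label{eq:efron}
S_n^\circ:=\frac{\sqrt n(\bar X^*-\bar X)}{s_w},\qquad s_w^2:=\frac1n\sum_{i=1}^n(N_i-1)^2 .
\end{equation}
The divisor does not involve the data. Suppose that $X_1$ satisfies a Poincar\'e inequality relative to $\Sigma$ with constant $K$; for log-concave laws, $K$ is universal \cite{BKL26}. Writing $P^*$ for the probability given the data, we prove
\begin{equation}\label{eq:intro}
\sup_{A\text{ Borel}}\E\bigl|P^*(S_n^\circ\in A)-P(S_n\in A)\bigr|\le C_K\Bigl(\frac1{\sqrt n}+\frac{\sqrt d}{n}\Bigr).
\end{equation}
There is no condition on the eigenvalues of $\Sigma$ or on the boundary of $A$. Thus, for bounded $K$ and $d=o(n^2)$, the rescaled bootstrap consistently estimates the distribution function of $T_n$ for every non-random $T$. We also prove that no data-dependent probability measure improves the order of \eqref{eq:intro}, truncated at one, over log-concave data. Hence $d=o(n^2)$ is the exact range in which the problem is solvable. Normal approximation and the ordinary bootstrap have error $O(\sqrt{d/n})$, and both can break down when $d/n\to\infty$.

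The rate in \eqref{eq:intro} equals $\sqrt{d/n}\,(n^{-1/2}+d^{-1/2})$. So the factor gained in \cite{Ko24} reappears without any special geometry, and it persists where the central limit theorem fails. For the maximum itself, our result does not replace the works above, which allow much larger $d$ under different assumptions.

Since $S_n$ need not be close to Gaussian, we cannot use an Edgeworth expansion. We instead regard $S_n$ and $S_n^\circ$ as two weighted sums of the same vectors and compare them directly in total variation. As in \cite{Ko24}, Stein kernels replace Cram\'er's condition. We obtain them from \cite{CFP19}, and we iterate the Poincar\'e inequality as in Fathi \cite{Fa21}, who proved a Wasserstein central limit theorem with rate $\sqrt d\,(\log n)/n$ for vanishing third moments. The role of the power sums of the weights is familiar from \cite{KS12,BCG20}, and the concentration of the bootstrap law is akin to Sudakov's theorem on typical projections \cite{Su78}. Multipliers of fixed length were proposed in the spherical bootstrap of \cite{GF23}. Our main new tool is an approximate score for a weighted sum. It is built from Stein kernels without differentiating them, its bounds are dimension-free, and its remainder is exponentially small.

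Section \ref{sec:main} states the results. The upper bounds are proved in Section \ref{sec:upper} and the optimality statements in Section \ref{sec:lower}. The appendix verifies our assumption on the weights for Efron's bootstrap.

\paragraph{Notation}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, matrices and higher arrays. The $L^q$-norm of a random variable is $\|\cdot\|_q$, and $\tv(\xi,\eta):=\sup_A|P(\xi\in A)-P(\eta\in A)|$, with $A$ ranging over Borel sets. We extend the sample to an infinite i.i.d.\ sequence and put $X:=X_1$. For a vector $a$ of any finite length,
\[
S(a):=\sum_ia_i(X_i-\mu),\qquad p_k(a):=\sum_ia_i^k .
\]
The vector $G\sim N(0,I_d)$ is independent of everything else, $\phi_t$ is the density of $\sqrt tG$, and $\Phi$ is the standard normal distribution function. $C_b^k$ denotes the $C^k$ functions that are bounded together with their derivatives. Positive constants $c,C$ may change from line to line and are universal unless a dependence is indicated. We assume $n\ge2$.

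\section{Main results}\label{sec:main}

\subsection{Assumptions}

Our assumption on the data is invariant under affine maps.
\begin{description}
\item[(P)] There is a constant $K\ge1$ such that $\Var[f(X)]\le K\E[\nabla f(X)^\top\Sigma\nabla f(X)]$ for all $f\in C^1_b(\R^d)$.
\end{description}

\begin{example}[Log-concave distribution]\label{ex:lc}
By the recent resolution of the Kannan--Lov\'asz--Simonovits conjecture \cite[Theorem 1.1]{BKL26}, the Poincar\'e constant of an isotropic log-concave measure is bounded by a universal constant. Hence every log-concave law satisfies (P) with a universal $K$. The earlier bound of \cite{Kl23} gives $K\le C\log(2d)$. These facts are used only to evaluate $K$.
\end{example}

\begin{example}[Independent component model]\label{ex:ica}
Let $X=\mu+L\xi$, where $L$ is any matrix with $d$ rows and $\xi$ has independent standardized coordinates with Poincar\'e constants at most $K$. Then (P) holds by tensorization. The standard normal and exponential laws have constants $1$ and $4$, respectively \cite{BL97}.
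\end{example}

Condition (P) does not require a density; for instance, it holds for the uniform law on a sphere when $d\ge2$. It does exclude discrete data. It is also restrictive for scale mixtures: if $X=RG$ with a scalar $R$ and $\E[R^2]=1$, then testing with $|x|^2$ gives $K\ge d\Var[R^2]/4$.

Next, let $w=(w_1,\dots,w_n)$ be an exchangeable random vector, independent of the data, with $\sum_iw_i=0$. Put $s_w^2:=|w|^2/n$ and
\[
S_n^*:=\frac1{\sqrt n}\sum_{i=1}^nw_i(X_i-\bar X),\qquad S_n^\circ:=\frac{S_n^*}{s_w}=S(\hat w),\qquad \hat w:=\frac w{|w|},
\]
with $\hat w=0$ and $S_n^\circ=0$ if $w=0$. For $B\ge1$, let $\mathcal U_B$ be the set of unit vectors $u\in\R^n$ such that $p_1(u)=0$, $p_4(u)\le B/n$, and at least $n/B$ coordinates of $u$ vanish.
\begin{description}
\item[(W)] There is a constant $B\ge1$ such that $P(\hat w\notin\mathcal U_B)\le B/n$ and $\E|p_3(\hat w)-n^{-1/2}|\le B/n$.
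\end{description}
The second requirement is third-moment matching.

\begin{example}[Efron's bootstrap]
The weights $w_i=N_i-1$ give \eqref{eq:efron}. They satisfy (W) with a universal $B$; see Appendix \ref{sec:efron}. The zero weights belong to the observations drawn exactly once.
\end{example}

\begin{example}[A wild bootstrap]
For $n\ge6$, list the pattern $(2,-1,-1,0,0,0)$ exactly $m=\lfloor n/6\rfloor$ times, pad with zeros to length $n$, and permute at random. Then $p_3(\hat w)=(6m)^{-1/2}$ and $p_4(\hat w)=1/(2m)$, so (W) holds with a universal $B$.
\end{example}

\subsection{Bootstrap approximation}\label{sec:boot}

Set
\[
\eps_n:=\sqrt{K/n},\qquad r_n:=K^{3/2}\sqrt d/n .
\]

\begin{theorem}[Bootstrap approximation for a Borel set]\label{thm:main}
Assume (P) and (W).
\begin{enumerate}
\item[(a)] The unconditional law of $S_n^\circ$ satisfies $\tv(S_n^\circ,S_n)\le C_Br_n$.
\item[(b)] If $r_n\le1$, then $\|P^*(S_n^\circ\in A)-P(S_n^\circ\in A)\|_q\le C_{B,q}\eps_n$ for every Borel set $A$ and $q\ge1$.
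\end{enumerate}
Consequently, for all $n$, $d$ and $q\ge1$,
\begin{equation}\label{eq:main}
\sup_A\bigl\|P^*(S_n^\circ\in A)-P(S_n\in A)\bigr\|_q\le C_{B,q}(\eps_n+r_n).
\end{equation}
\end{theorem}

The supremum in \eqref{eq:main} cannot be moved inside the norm, because the bootstrap law may be singular with respect to the law of $S_n$. Inference with a given statistic, however, involves only a monotone family of sets.

\begin{corollary}[Distribution function and coverage probability]\label{cor:cover}
Assume (P) and (W). Let $T:\R^d\to\R$ be a non-random Borel function and let $\beta\in(0,1)$. There is a constant $C$ depending only on $B$ and $\beta$ such that, with probability at least $1-C\eps_n$,
\[
\sup_{t\in\R}\bigl|P^*(T(S_n^\circ)\le t)-P(T_n\le t)\bigr|\le C(\eps_n^{1-\beta}+r_n).
\]
If $T_n$ has a continuous distribution function and $\hat c_p$ is the $p$-quantile of $T(S_n^\circ)$ under $P^*$, then
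\[
\sup_{0<\alpha<1}\bigl|P(T_n\ge\hat c_{1-\alpha})-\alpha\bigr|\le C(\eps_n^{1-\beta}+r_n).
\]
\end{corollary}

The function $T$ may change with $n$ and $d$. It can be any norm, any order statistic, a thresholded sum such as higher criticism with fixed standardization, or the optimal value of an optimization problem with input $S_n$. Studentized statistics, where $T$ depends on the data, are not covered.

Part (a) of Theorem \ref{thm:main} comes from the following comparison. It is informative even when neither sum is close to Gaussian.

\begin{theorem}[Comparison of weighted sums]\label{thm:comp}
Assume (P). For any two unit vectors $a$ and $b$,
\[
\tv(S(a),S(b))\le C\sqrt{Kd}\,|p_3(a)-p_3(b)|+CK^{3/2}\sqrt d\,\{p_4(a)+p_4(b)\}.
\]
\end{theorem}

\begin{rmk}[Proof strategy]
We join $a$ to $b$ by a path on the unit sphere. The derivative of $\E[f(S(a))]$ along the path has one term for each cumulant. The covariance term vanishes because $p_2$ is constant, which is the reason for dividing by $s_w$. The skewness term is controlled by keeping $p_3$ nearly constant. The remainder costs a single factor $\sqrt d$, thanks to the dimension-free smoothing estimate in Proposition \ref{prop:smooth}.

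For Theorem \ref{thm:main}(b), we write a moment of the bootstrap probability using independent copies of the weights. Because some weights vanish, each copy uses observations that the others ignore. Integrating these out produces a function of the data with Lipschitz constant $O(n^{-1/2})$. This is the only use of the zero weights. We leave open whether (b) holds for multipliers that never vanish, such as the beta multipliers of \cite{Ko24}.
\end{rmk}

\subsection{Optimality}\label{sec:opt}

By an \emph{estimator} we mean a probability measure $\hat Q$ on $\R^d$ depending measurably on $X_1,\dots,X_n$. This includes every resampling scheme and every plug-in Gaussian approximation. The same $\hat Q$ must serve for all sets. For a class $\mathcal P$ of laws of $X$, define
\[
\mathcal R(\hat Q,\mathcal P):=\sup_{P\in\mathcal P}\sup_A\E_P\bigl|\hat Q(A)-P(S_n\in A)\bigr| .
\]

\begin{theorem}[Minimax optimality]\label{thm:minimax}
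Let $\mathcal P$ be either the class of all log-concave laws on $\R^d$, or the class of all laws satisfying (P) with a given $K\ge4$. Let $\hat Q^\circ$ be the conditional law of \eqref{eq:efron}. For all $n\ge2$ and $d\ge1$,
\[
c\min\Bigl\{1,\frac1{\sqrt n}+\frac{\sqrt d}n\Bigr\}\le\inf_{\hat Q}\mathcal R(\hat Q,\mathcal P)\le\mathcal R(\hat Q^\circ,\mathcal P)\le C\min\Bigl\{1,\frac1{\sqrt n}+\frac{\sqrt d}n\Bigr\}.
\]
The constant $c$ is universal. The constant $C$ is universal for the first class and depends only on $K$ for the second.
\end{theorem}

The next result locates the threshold for the two standard approximations.

\begin{proposition}[Normal approximation and the ordinary bootstrap]\label{prop:usual}
Let $Z\sim N(0,\Sigma)$ and $S_n^*=\sqrt n(\bar X^*-\bar X)$.
\begin{enumerate}
\item[(a)] Under (P), both $\tv(S_n,Z)$ and $\sup_A\E|P^*(S_n^*\in A)-P(S_n\in A)|$ are at most $C_K\sqrt{d/n}$.
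\item[(b)] Let $n\to\infty$ and $d/n\to\infty$. If $X$ has i.i.d.\ standard exponential coordinates, there are sets $A_n$ with $P(S_n\in A_n)\to1$ to which every centrally symmetric law gives probability at most $1/2$.
\item[(c)] In the same regime, if $X\sim N(0,I_d)$, there are spherical shells $A_n$ such that $P(S_n\in A_n)\to1$ and $P^*(S_n^*\in A_n)\to0$ in probability.
\end{enumerate}
\end{proposition}

Part (b) applies to all centered Gaussian approximations and to all wild bootstraps with symmetric multipliers. Thus the rescaling and the third-moment matching are both needed.

\section{Proofs for Section \ref{sec:boot}}\label{sec:upper}

We may assume $\Sigma\ne0$. Write $X=\mu+L\xi$, where $L$ has full column rank and $\xi$ is centered with identity covariance. Then $\xi$ satisfies (P) with the same $K$, and each $S(a)$ is the image under $L$ of the corresponding sum for $\xi$. So we assume $\mu=0$ and $\Sigma=I_d$ throughout this section.

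We use two standard consequences of (P); see \cite[Chapters 3 and 5]{Le01}. First, $X$ has all moments, and (P) extends to $C^1$ functions with polynomially bounded gradient. Second, if $H$ is an $\ell$-Lipschitz function on $(\R^d)^n$, then
\begin{equation}\label{eq:conc}
\|H(X_1,\dots,X_n)-\E[H(X_1,\dots,X_n)]\|_q\le Cq\sqrt K\,\ell\qquad(q\ge1).
\end{equation}

\subsection{Smoothing via Stein kernels}

The first lemma is due to \cite{CFP19}. We recall its short proof.

\begin{lemma}[Stein kernel]\label{lem:sk}
There is a matrix-valued function $\tau$ such that, for all $\theta\in\R^d$ and all $f\in C^1$ with bounded gradient,
\[
\E[(\theta\cdot X)f(X)]=\E[\tau(X)\theta\cdot\nabla f(X)],\qquad \E[\tau(X)]=I_d,\qquad \E|\tau(X)\theta|^2\le K|\theta|^2 .
\]
\end{lemma}

\begin{proof}
By (P), the functional $\nabla f\mapsto\E[(\theta\cdot X)f(X)]$ has norm at most $\sqrt K|\theta|$ in $L^2$. Its Riesz representative in the closure of the gradients is linear in $\theta$, and this defines $\tau$. Linear $f$ give $\E[\tau(X)]=I_d$.
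\end{proof}

\begin{lemma}[Approximate score]\label{lem:score}
Suppose that $h>0$, $K\max_ia_i^2\le h$ and $s^2:=|a|^2\ge8h$. Put $\eta:=2^{-s^2/(10h)}$. There are a random vector $\rho$ and a random matrix $R$, both functions of the $X_i$ appearing in $S=S(a)$, such that
\begin{equation}\label{eq:ibp}
\theta\cdot\E[\nabla f(S)]=\E[(\theta\cdot\rho)f(S)]+\E[R\theta\cdot\nabla f(S)]
\end{equation}
for all $\theta\in\R^d$ and $f\in C_b^1$, and
\[
\E[(\theta\cdot\rho)^2]\le3|\theta|^2/s^2,\qquad \E|R\theta|^2\le\eta^2|\theta|^2 .
\]
\end{lemma}

\begin{proof}
Call $\sum_{i\in I}a_i^2$ the mass of an index set $I$, and let $L:=\lfloor s^2/(10h)\rfloor$. Since $a_i^2\le h$, we can greedily choose disjoint sets $I_1,\dots,I_L$ with masses in $[4h,5h]$. The set $I_0$ of the remaining indices has mass at least $s^2/2\ge4h$. Denote the mass of $I_l$ by $s_l^2$, and define
\[
V_l:=\frac1{s_l^2}\sum_{i\in I_l}a_iX_i,\qquad T_l:=\frac1{s_l^2}\sum_{i\in I_l}a_i^2\tau(X_i),\qquad R_0:=I_d,\qquad R_{l+1}:=(I_d-T_l)R_l .
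\]
The matrix $R_l$ depends only on the blocks $I_0,\dots,I_{l-1}$. So we may apply Lemma \ref{lem:sk} to each $X_i$ with $i\in I_l$, conditionally on the other observations and in the direction $R_l\theta$. This gives
\[
\E[(V_l\cdot R_l\theta)f(S)]=\E[T_lR_l\theta\cdot\nabla f(S)]=\E[(R_l-R_{l+1})\theta\cdot\nabla f(S)].
\]
Summing over $l$ yields \eqref{eq:ibp} with $\rho:=\sum_{l=0}^LR_l^\top V_l$ and $R:=R_{L+1}$.

For a non-random $v$, the vector $(I_d-T_l)v$ is a sum of independent centered vectors. Hence
\[
\E|(I_d-T_l)v|^2\le Ks_l^{-4}\sum_{i\in I_l}a_i^4|v|^2\le(h/s_l^2)|v|^2 .
\]
Therefore $\E|R_l\theta|^2\le(2h/s^2)4^{1-l}|\theta|^2$ for $l\ge1$. In particular, $\E|R\theta|^2\le4^{-L-1}|\theta|^2\le\eta^2|\theta|^2$. Finally, the variables $V_l\cdot R_l\theta$ are martingale differences, so
\[
\E[(\theta\cdot\rho)^2]=\sum_{l=0}^L\frac{\E|R_l\theta|^2}{s_l^2}\le\frac{|\theta|^2}{s^2}\Bigl(2+\frac12\sum_{l\ge1}4^{1-l}\Bigr)\le\frac{3|\theta|^2}{s^2}.\qedhere
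\]
\end{proof}

Integration by parts formulas are a standard route to total variation bounds; see \cite{BC16}. Here the remainder in \eqref{eq:ibp} still contains $\nabla f$, so an additional argument is needed for non-smooth $f$. The next lemma is in the spirit of Allard's strong constancy lemma \cite{Al86}. To keep the dependence on $d$ explicit, we prove it by a stopping argument of the kind used for weak type martingale inequalities \cite{Bu66}.

\begin{lemma}\label{lem:desmooth}
Suppose that a random vector $S$ satisfies \eqref{eq:ibp} with integrable $\rho$ and $R$. Then, for every $\delta>0$,
\[
\tv(S,S+\delta G)\le3\sqrt\eps,\qquad\text{where }\eps:=\delta\E|\rho|+\sqrt d\E|R| .
\]
\end{lemma}

\begin{proof}
For $t>0$, define
\[
g_t(x):=\E[\phi_t(x-S)],\qquad b_t(x):=\E[\rho\,\phi_t(x-S)],\qquad N_t(x):=\E[R\,\phi_t(x-S)].
\]
All three solve the heat equation. Taking $f=\phi_t(x-\cdot)$ in \eqref{eq:ibp} gives $\partial_jg_t=-b_{t,j}+\sum_k\partial_kN_{t,kj}$. Hence
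\begin{equation}\label{eq:grad}
|\nabla g_t|^2\le2|b_t|^2+2d|\nabla N_t|^2 .
\end{equation}

Let $v:=\delta^2/2$, fix $t\in(0,v)$ and put $z:=v-t$. Let $W$ be a Brownian motion started at $x$. On $[0,z]$, the processes
\[
M_u:=g_{v-u}(W_u),\qquad \tilde b_u:=b_{v-u}(W_u),\qquad \tilde N_u:=N_{v-u}(W_u)
\]
are bounded continuous martingales, and $M$ is positive. Put $Y_u:=(\delta\tilde b_u,\sqrt d\tilde N_u)$ and $y(x):=\E|Y_z|$. We claim that
\begin{equation}\label{eq:weak}
\E[(M_0-M_z)_+]\le\sqrt{2M_0\,y(x)}+y(x).
\end{equation}
If $|Y_0|\ge M_0$, then $y(x)\ge M_0$ and the claim is clear. Otherwise, let $\sigma:=z\wedge\inf\{u:|Y_u|\ge M_0\}$. Then $|Y_\sigma|\le M_0$ and $\E|Y_\sigma|\le y(x)$, so $P(\sigma<z)\le y(x)/M_0$. Also,
\[
\E\int_0^\sigma|\tilde b_u|^2du\le\int_0^z\E|\tilde b_{u\wedge\sigma}|^2du\le\delta^2\E|\tilde b_\sigma|^2 .
\]
Thus \eqref{eq:grad} and It\^o's isometry, applied to $M$ and to $\tilde N$, give
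\[
\E[(M_\sigma-M_0)^2]\le2\delta^2\E|\tilde b_\sigma|^2+2d\E|\tilde N_\sigma|^2=2\E|Y_\sigma|^2\le2M_0\,y(x).
\]
Since $(M_0-M_z)_+\le|M_\sigma-M_0|+M_01_{\{\sigma<z\}}$, we obtain \eqref{eq:weak}.

Now $\E|M_0-M_z|=2\E[(M_0-M_z)_+]$, $\int g_v=1$ and $\int y\le\eps$. Integrating \eqref{eq:weak} over $x$ and using the Schwarz inequality, we get
\[
\iint|g_v(x)-g_t(x')|\,\phi_z(x'-x)\,dx\,dx'\le2(\sqrt{2\eps}+\eps).
\]
Moving the integral over $x$ inside the absolute value gives $\frac12\int|g_{\delta^2-t}-g_t|\le\sqrt{2\eps}+\eps$. Let $t\downarrow0$ and use the lower semicontinuity of total variation under weak convergence. This proves the lemma when $\eps\le1$, and it is trivial otherwise.
\end{proof}

\begin{proposition}[Smoothing]\label{prop:smooth}
Put $c_0:=1/500$. Let $a\ne0$ and $0<\lambda\le c_0$ satisfy $Kp_4(a)\le\lambda|a|^4$, and let $\delta\ge|a|e^{-c_0/\lambda}$.
\begin{enumerate}
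\item[(a)] $\tv(S(a),S(a)+\delta G)\le9\sqrt{d\delta/|a|}$.
\item[(b)] For every Borel set $A$, the function $F(x):=P(x+S(a)+\delta G\in A)$ satisfies $\sup_x|\nabla^kF(x)|\le C|a|^{-k}$ for $k=1,\dots,6$.
\end{enumerate}
\end{proposition}

\begin{proof}
By scaling, assume $|a|=1$. The indices with $a_i^2>2\lambda/K$ have mass at most $Kp_4(a)/(2\lambda)\le1/2$. From the other indices, choose six disjoint groups with masses in $[1/16,1/16+2\lambda]$. Lemma \ref{lem:score} applies to each group with $h=2\lambda$. It gives independent pairs $(\rho_j,R_j)$, $j=1,\dots,6$, such that
\begin{equation}\label{eq:pairs}
\E[\rho_j\rho_j^\top]\preceq48I_d,\qquad \E[R_j^\top R_j]\preceq\delta^2I_d,
\end{equation}
because $2^{-1/(320\lambda)}\le e^{-c_0/\lambda}\le\delta$.

Apply Lemma \ref{lem:desmooth} to the sum over the first group. Here $\eps\le\delta\sqrt{48d}+d\delta\le8d\delta$. Adding the other, independent summands does not increase total variation, so (a) follows.

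For (b), put $f:=1_A*\phi_{\delta^2}$. The Hermite tensor $H_m$ satisfies $\E[\langle\Theta,H_m(G)\rangle^2]\le m!|\Theta|^2$ for every $m$-array $\Theta$. Gaussian integration by parts therefore gives $|\nabla^mf|\le\sqrt{m!}\,\delta^{-m}$. Now let $\Theta$ be a $k$-array. For $j=1,\dots,k$ in turn, apply \eqref{eq:ibp} to the $j$-th group and the $j$-th index of $\Theta$, conditionally on all observations outside that group. We obtain
\[
\langle\Theta,\nabla^kF(x)\rangle=\sum_{J\subset\{1,\dots,k\}}\E\bigl[\langle(L_1^J\otimes\dots\otimes L_k^J)\Theta,\nabla^{\#J}f(x+S(a))\rangle\bigr],
\]
where $L_j^J=R_j$ for $j\in J$ and $L_j^J=\rho_j^\top$ otherwise. By independence and \eqref{eq:pairs},
\[
\E|(L_1^J\otimes\dots\otimes L_k^J)\Theta|^2=\Bigl\langle\Theta,\bigotimes_{j=1}^k\E[(L_j^J)^\top L_j^J]\,\Theta\Bigr\rangle\le48^k\delta^{2\#J}|\Theta|^2 .
\]
The powers of $\delta$ cancel, so each term of the sum is at most $C|\Theta|$.
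\end{proof}

\subsection{Proof of Theorem \ref{thm:comp}}

Let $\kappa:=\E[X^{\otimes3}]$, and let $\kappa_j:=\E[X_jXX^\top]$ be its $j$-th slice; in this paragraph and in the proof of Lemma \ref{lem:deriv}, $X_j$ denotes the $j$-th coordinate of $X$. By (P),
\[
|\kappa_j|^2=\E[X_j\,X^\top\kappa_jX]\le\sqrt{\Var[X^\top\kappa_jX]}\le2\sqrt K|\kappa_j| .
\]
Hence
\begin{equation}\label{eq:kappa}
|\kappa|\le2\sqrt{Kd}.
\end{equation}

\begin{lemma}\label{lem:deriv}
Let $g\in C_b^\infty(\R^d)$. Fix $a$ and an index $i$, and let $a^{(i)}$ be $a$ with its $i$-th coordinate replaced by zero. Put $g_i(x):=\E[g(x+S(a^{(i)}))]$ and $D_k:=\sup_x|\nabla^kg_i(x)|$. Then
\begin{align}
\Bigl|\frac{\partial}{\partial a_i}\E[g(S(a))]-a_i\E[\Delta g(S(a))]\Bigr|&\le K\sqrt d\,a_i^2D_3,\label{eq:d3}\\
\Bigl|\frac{\partial}{\partial a_i}\E[g(S(a))]-a_i\E[\Delta g(S(a))]-\frac{a_i^2}2\langle\kappa,\E[\nabla^3g(S(a))]\rangle\Bigr|&\le K^{3/2}\sqrt d\,|a_i|^3D_4.\label{eq:d4}
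\end{align}
\end{lemma}

\begin{proof}
With $v_j(x):=(\partial_jg_i)(a_ix)$, the derivative equals $\sum_j\E[X_jv_j(X)]$. Define
\[
\tilde v_j(x):=v_j(x)-x\cdot\E[\nabla v_j(X)]-\tfrac12x^\top\E[\nabla^2v_j(X)]x .
\]
The expression inside the absolute value in \eqref{eq:d4} is $\sum_j\E[X_j\tilde v_j(X)]$. Both $\nabla\tilde v_j(X)$ and $\nabla^2\tilde v_j(X)$ are centered. Three applications of (P) thus give $\Var[\tilde v_j(X)]\le K^3\E|\nabla^3v_j(X)|^2$. Consequently,
\[
\Bigl|\sum_j\E[X_j\tilde v_j(X)]\Bigr|\le\sqrt d\Bigl(\sum_j\Var[\tilde v_j(X)]\Bigr)^{1/2}\le K^{3/2}\sqrt d\,|a_i|^3D_4 .
\]
For \eqref{eq:d3}, subtract only the linear term from $v_j$ and apply (P) twice.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Let $p:=\max\{p_4(a),p_4(b)\}$. We may assume that $K^{3/2}\sqrt d\,p$ is below a small universal constant, since otherwise there is nothing to prove. Put $N:=\lfloor1/(4p)\rfloor$ and $\omega:=N^{-1/2}$. Then $4p\le\omega^2\le8p$, and we may assume
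\begin{equation}\label{eq:small}
K^{3/2}\sqrt d\,\omega^2\le1,\qquad \lambda:=8K\omega^2\le c_0 .
\end{equation}
By the Schwarz inequality, $\sum_i|a_i|^3\le\sqrt p\le\omega/2$, and likewise for $b$.

\smallskip\noindent\textbf{Step 1} (Smoothing). Put $\delta:=e^{-c_0/\lambda}$. By Proposition \ref{prop:smooth}(a), adding $\delta G$ changes the laws of $S(a)$ and $S(b)$ by at most $9\sqrt{d\delta}\le CK\sqrt d\,\omega^2$ in total variation. So it suffices to bound $|\mathcal F(a)-\mathcal F(b)|$, where
\[
\mathcal F(u):=\E[f(S(u))],\qquad f:=1_A*\phi_{\delta^2},
\]
and $A$ is an arbitrary Borel set. Put also $\Psi(u):=\frac16\langle\kappa,\E[\nabla^3f(S(u))]\rangle$.

Consider an absolutely continuous path $u$ of unit vectors with $p_4(u)\le2\omega^2$. Deleting one coordinate leaves a vector of squared length at least $1-\sqrt2\omega\ge1/2$. Hence Proposition \ref{prop:smooth}(b) applies to $u$ and to every $u^{(i)}$. We use \eqref{eq:d4} with $g=f$, and \eqref{eq:d3} with $g=\frac16\langle\kappa,\nabla^3f\rangle$. The Laplacian terms sum to zero because $\sum_iu_i\,du_i=0$. Together with \eqref{eq:kappa}, this gives
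\begin{equation}\label{eq:path}
\Bigl|\int d\mathcal F-\int\Psi\,dp_3\Bigr|\le CK^{3/2}\sqrt d\,\ell_4,\qquad |\Psi|\le C\sqrt{Kd},\qquad \int|d\Psi|\le CK^{3/2}d\,\ell_3,
\end{equation}
where the integrals are taken along the path and $\ell_k:=\sum_i\int|u_i|^{k-1}|du_i|$.

\smallskip\noindent\textbf{Step 2} (Reduction to signs). We move $a$ to a vector with $N$ entries $\pm\omega$ in $N$ stages, using $N$ new coordinates. At stage $k$ the path is
\[
u=(sa,\ \epsilon_1\omega,\dots,\epsilon_{k-1}\omega,\ \epsilon_kx,\ 0,\dots,0),\qquad s=\sqrt{1-(k-1)\omega^2-x^2},
\]
where $x$ runs from $0$ to $\omega$ and $\epsilon_k\in\{-1,1\}$. Let $\mathcal D:=p_3(u)-p_3(a)$. During one stage, $s^3p_3(a)$ changes by at most $\frac32\omega^2|p_3(a)|\le\omega^3$. If $|\mathcal D|\le\omega^3$ at the beginning of the stage, we can therefore choose $\epsilon_k$ so that $|\mathcal D|\le\omega^3$ at its end. With these choices, $|\mathcal D|\le3\omega^3$ along the whole path.

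Every $|u_i|$ is monotone along the path. Hence $p_4(u)\le2\omega^2$, $\ell_4\le\omega^2$ and $\ell_3\le\omega$. Integration by parts, \eqref{eq:path} and \eqref{eq:small} give
\[
\Bigl|\int\Psi\,dp_3\Bigr|=\Bigl|\int\Psi\,d\mathcal D\Bigr|\le C\sqrt{Kd}\,\omega^3+CK^{3/2}d\,\omega^4\le CK^{3/2}\sqrt d\,\omega^2 .
\]
Thus the endpoint $a'$ satisfies
\[
|\mathcal F(a')-\mathcal F(a)|\le CK^{3/2}\sqrt d\,\omega^2,\qquad |p_3(a')-p_3(a)|\le\omega^3 .
\]
Construct $b'$ from $b$ in the same way.

\smallskip\noindent\textbf{Step 3} (Changing signs). The function $\mathcal F$ is unaffected by permuting coordinates or inserting zeros. After exchanging $a$ and $b$ if necessary, $b'$ is therefore obtained from $a'$ by changing $m\le N$ entries from $\omega$ to $-\omega$, where
\[
2m\omega^3=|p_3(a')-p_3(b')|\le|p_3(a)-p_3(b)|+2\omega^3 .
\]
Replace each of these entries by the pair $(\omega\cos t,-\omega\sin t)$, with $t$ running from $0$ to $\pi/2$. Along this path $p_3$ is monotone, $p_4\le\omega^2$ and $\ell_4\le\omega^2$. So \eqref{eq:path} gives
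\[
|\mathcal F(a')-\mathcal F(b')|\le C\sqrt{Kd}\,m\omega^3+CK^{3/2}\sqrt d\,\omega^2 .
\]
Since $\omega^2\le8p$, the three steps prove the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For $u\in\R^n$ and a Borel set $A$, let $F_{u,A}$ be the average of $1_A(S(a))$ over all $n!$ permutations $a$ of $u$. It is a function of the data with mean $P(S(u)\in A)$.

\begin{proposition}\label{prop:conc}
If $u\in\mathcal U_B$ and $r_n\le1$, then $\|F_{u,A}-\E[F_{u,A}]\|_q\le C_{B,q}\eps_n$ for every $q\ge1$.
\end{proposition}

\begin{proof}
In this proof, constants depend on $B$ and $q$. We may assume that $q$ is an even integer and that $K/n$ is below a small constant. Put $m:=P(S(u)\in A)$.

\smallskip\noindent\textbf{Step 1} (Private observations). Let $a^1,\dots,a^q$ be independent uniformly random permutations of $u$, independent of the data. Let $I_j$ be the support of $a^j$, and put $J_j:=I_j\setminus\bigcup_{k\ne j}I_k$. Let $\mathcal A$ be the $\sigma$-field generated by $I_1,\dots,I_q$. Let $\mathcal G$ be generated by $\mathcal A$ and the observations with indices outside $\bigcup_jJ_j$. Given $\mathcal G$, the pairs $(a^j,(X_i)_{i\in J_j})$ are independent, and hence so are the sums $S(a^j)$. With $Y_j:=P(S(a^j)\in A\mid\mathcal G)-m$, H\"older's inequality and symmetry give
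\begin{equation}\label{eq:replica}
\E[(F_{u,A}-m)^q]=\E\prod_{j=1}^q\{1_A(S(a^j))-m\}=\E\prod_{j=1}^qY_j\le\E[Y_1^q].
\end{equation}
Note that $\E[Y_1\mid\mathcal A]=0$, because every permutation of $u$ gives the same law for the sum.

\smallskip\noindent\textbf{Step 2} (The private part has positive mass). Call a coordinate heavy if its square is at least $1/(2n)$. The heavy coordinates of $u$ have mass at least $1/2$. Since $p_4(u)\le B/n$, the Schwarz inequality shows that there are at least $n/(4B)$ of them.

Given $a^1$, the zero sets of $a^2,\dots,a^q$ are independent uniformly random sets of size at least $n/B$. By Hoeffding's inequality for sampling without replacement \cite{Ho63}, such a set meets a given set of size $k$ in fewer than $k/(2B)$ points with probability at most $e^{-k/(2B^2)}$. Apply this $q-1$ times, starting from the heavy coordinates of $a^1$. It follows that the event
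\[
\mathcal E:=\Bigl\{\sum_{i\in J_1}(a^1_i)^2\ge s_0^2\Bigr\},\qquad s_0^2:=\frac1{8B(2B)^{q-1}},
\]
satisfies $P(\mathcal E^c)\le qe^{-cn}$.

\smallskip\noindent\textbf{Step 3} (A Lipschitz approximation). Fix $I_1,\dots,I_q$. Write $a=a^1$, and let $\E_a$ denote integration over $a$, which is a uniformly random arrangement of the non-zero entries of $u$ on $I_1$. Let $\tilde a$ be the restriction of $a$ to $J_1$. Put $\lambda:=KB/(ns_0^4)\le c_0$ and $\delta:=e^{-c_0/\lambda}$. On $\mathcal E$, Proposition \ref{prop:smooth} applies to $\tilde a$. So, for each such $a$, the function $f_a(x):=P(x+S(\tilde a)+\delta G\in A)$ is $C$-Lipschitz. It differs from $P(x+S(\tilde a)\in A)$ by at most
\[
C\sqrt{d\delta}\le C(n/K)e^{-cn/K}\le C\eps_n,
\]
where we used $r_n\le1$. Define
\[
H(x_1,\dots,x_n):=\E_a\Bigl[1_{\mathcal E}\,f_a\Bigl(\sum_{i\in I_1\setminus J_1}a_ix_i\Bigr)\Bigr].
\]
Then $|Y_1+m-H(X_1,\dots,X_n)|\le P(\mathcal E^c\mid\mathcal A)+C\eps_n$.

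Let $k:=\#I_1$, so that $k\ge\max\{2,n/(4B)\}$. The entries of $a$ on $I_1$ are exchangeable, with sum zero and sum of squares one. Their second moment matrix is therefore $(k-1)^{-1}$ times an orthogonal projection. Hence
\[
\E_a\Bigl|\sum_{i\in I_1\setminus J_1}a_iv_i\Bigr|^2\le\frac1{k-1}\sum_{i=1}^n|v_i|^2\qquad(v_1,\dots,v_n\in\R^d),
\]
and $H$ is $Cn^{-1/2}$-Lipschitz. Apply \eqref{eq:conc} conditionally on $\mathcal A$ and recall that $\E[Y_1\mid\mathcal A]=0$. We obtain
\[
\|Y_1\|_q\le C\eps_n+2\|P(\mathcal E^c\mid\mathcal A)\|_q\le C\eps_n .
\]
By \eqref{eq:replica}, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\pi$ be the law of $\hat w$. Apply Theorem \ref{thm:comp} with $a=u\in\mathcal U_B$ and $b=n^{-1/2}(1,\dots,1)$. By (W),
\begin{equation}\label{eq:bias}
\int\tv(S(u),S_n)\,\pi(du)\le\frac Bn+\frac{CB\sqrt{Kd}}n+C(B+1)r_n\le C_Br_n .
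\end{equation}
This proves (a). By exchangeability, $P^*(S_n^\circ\in A)=\int F_{u,A}\,\pi(du)$. Minkowski's inequality and Proposition \ref{prop:conc} bound the left hand side of (b) by $C_{B,q}\eps_n+B/n$, which proves (b). Finally, \eqref{eq:main} follows from (a) and (b) if $r_n\le1$, and it is trivial otherwise.
\end{proof}

\subsection{Proof of Corollary \ref{cor:cover}}

We may assume $\eps_n\le1$ and $r_n\le1$. Let $F$ be the distribution function of $T_n$. Let $\hat F$ and $F^\circ$ be the conditional and unconditional distribution functions of $T(S_n^\circ)$. Theorem \ref{thm:main}(a) gives $\sup|F^\circ-F|\le Cr_n$.

Put $M:=\lceil1/\eps_n\rceil$, and let $t_k$ be the $k/M$-quantile of $F^\circ$ for $1\le k<M$. By monotonicity, $\sup|\hat F-F^\circ|$ is at most $1/M$ plus the largest of the errors $|P^*(S_n^\circ\in A)-P(S_n^\circ\in A)|$ over the sets $\{T\le t_k\}$ and $\{T<t_k\}$. Take $q=2/\beta$ in Theorem \ref{thm:main}(b). By Markov's inequality, this largest error exceeds $\eps_n^{1-\beta}$ with probability at most $CM\eps_n^2\le C\eps_n$. This proves the first claim.

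Let $x:=C(\eps_n^{1-\beta}+r_n)$. If $F$ is continuous, then $|F(\hat c_{1-\alpha})-(1-\alpha)|\le x$ on the event $\{\sup|\hat F-F|\le x\}$. On this event, $F(T_n)>1-\alpha+x$ implies $T_n\ge\hat c_{1-\alpha}$, which in turn implies $F(T_n)\ge1-\alpha-x$. Since $F(T_n)$ is uniformly distributed, the second claim follows. \qed

\section{Proofs for Section \ref{sec:opt}}\label{sec:lower}

If $\zeta$ is standard exponential, then
\begin{equation}\label{eq:cf}
\E[e^{\mathrm ix(\zeta-1)}]=e^{-x^2/2}\exp\Bigl\{\frac{x^2-\log(1+x^2)}2-\mathrm i(x-\arctan x)\Bigr\}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:minimax}}

The upper bound follows from Theorem \ref{thm:main}, Example \ref{ex:lc} and Appendix \ref{sec:efron}. For the lower bound, we only use affine images of vectors with independent normal or exponential coordinates. These belong to both classes by Example \ref{ex:ica}.

First consider $N(0,I_d)$ and the law obtained by changing its first variance to $1+n^{-1/2}$. The Kullback--Leibler divergence between the laws of the two samples is at most $1/4$. The two probabilities $P(|S_{n,1}|\le1)$ differ by at least $cn^{-1/2}$. Le Cam's two-point argument gives $\mathcal R(\hat Q,\mathcal P)\ge cn^{-1/2}$.

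It remains to prove $\mathcal R(\hat Q,\mathcal P)\ge c\min\{1,\sqrt d/n\}$ for $d\ge C_0n$, where $C_0\ge2$ is a large universal constant. We will show that an estimator can do no better than a linear combination of the observations with weights summing to zero, plus unrelated noise. Such a combination cannot reproduce both the third and the fourth cumulants of $S_n$.

Put $D:=d-n+1\ge d/2$ and $e:=n^{-1/2}(1,\dots,1)^\top\in\R^n$. Let $\theta_1,\dots,\theta_D$ be i.i.d.\ uniform on $\{-1,0,1\}$. Given $\theta$, let $\Xi$ be a $D\times n$ matrix with independent entries. Those in row $j$ are standard normal if $\theta_j=0$, and are distributed as $\theta_j(\zeta-1)$ otherwise.

\begin{lemma}\label{lem:test}
There are Borel sets $\mathcal B_\theta\subset\R^D$ such that, for all non-random $a\in\R^n$ with $p_1(a)=0$ and all non-random $v\in\R^D$,
\[
P(\Xi e\in\mathcal B_\theta)-P(\Xi a+v\in\mathcal B_\theta)\ge\Phi(c\sqrt D/n)-\frac12-\frac C{\sqrt D}.
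\]
The probabilities are taken over both $\theta$ and $\Xi$.
\end{lemma}

\begin{proof}
Let $t\in(0,1/10]$ be a small universal constant. Define
\[
\psi(0,z):=-3\cos(tz),\qquad \psi(\pm1,z):=\tfrac32\{\cos(tz)\pm tn^{-1/2}\sin(tz)\},
\]
and, for $y\in\R^D$,
\[
U(y):=\frac3D\sum_{j=1}^D1_{\{\theta_j=0\}}\cos(ty_j),\qquad V(y):=\frac1D\sum_{j=1}^D\psi(\theta_j,y_j).
\]
Take $y=\Xi a+v$, for the moment with arbitrary $a$ and $v$. Then $U$ and $V$ are averages of independent variables bounded by $3$. By \eqref{eq:cf},
\[
\gamma:=\E[U]=e^{-t^2|a|^2/2}\frac1D\sum_j\cos(tv_j),\qquad \E[V]=\gamma\Lambda(a),
\]
where $\Lambda(a):=e^{\alpha_a}(\cos\beta_a-tn^{-1/2}\sin\beta_a)-1$ and
\[
\alpha_a:=\frac12\sum_i\{t^2a_i^2-\log(1+t^2a_i^2)\},\qquad \beta_a:=\sum_i\{ta_i-\arctan(ta_i)\}.
\]

Suppose that $\gamma\ge e^{-t^2}$. Then $|a|^2\le2$, so $p_4\le4$ and $p_3^2\le2p_4$, where $p_k=p_k(a)$. Taylor expansion gives $\alpha_a=t^4p_4/4+O(t^6p_4)$ and $\beta_a=t^3p_3/3+O(t^5p_4)$, with universal implied constants. In particular, $\alpha_a^2+\beta_a^2=O(t^6p_4)$. With $x_i:=\sqrt na_i$, it follows that
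\begin{equation}\label{eq:Lambda}
n\Lambda(a)=\frac{t^4}{4n}\sum_i\Bigl(x_i^4-\frac43x_i^3\Bigr)+O\Bigl(\frac{t^6}n\sum_ix_i^4\Bigr).
\end{equation}
Also, $|\Lambda(a)|\le1$ for small $t$. Hence
\[
\frac1D\sum_j\Cov[\psi(\theta_j,y_j),1_{\{\theta_j=0\}}]=-\gamma\{1+\Lambda(a)/3\}\le-\frac12 .
\]
By the Schwarz inequality, $1/4\le D\Var[V]\le9$. The Berry--Esseen theorem therefore applies to $V$ with error $C/\sqrt D$.

For $(a,v)=(e,0)$, we have $\gamma=e^{-t^2/2}\ge0.9$. By \eqref{eq:Lambda}, $n\Lambda(e)\le-0.08t^4$ for small $t$. Thus
\begin{equation}\label{eq:target}
\E[V]\le-0.072\,t^4/n .
\end{equation}
Now let $p_1(a)=0$ and $\gamma\ge e^{-t^2}$. Put $J:=n^{-1}\sum_i(x_i-1)^4$. Jensen's inequality gives $J\ge1$, and hence $n^{-1}\sum_ix_i^4\le8(J+1)\le16J$. Use the identity
\[
x^4-\tfrac43x^3+\tfrac13=\tfrac19(x-1)^4+\tfrac29(x-1)^2(2x+1)^2 .
\]
Together with \eqref{eq:Lambda}, it gives $n\Lambda(a)\ge-t^4/12+J(t^4/36-Ct^6)\ge-0.06t^4$ for small $t$. Since $0<\gamma\le1$,
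\begin{equation}\label{eq:rival}
\E[V]\ge-0.06\,t^4/n .
\end{equation}

Fix such a $t$, and set
\[
\mathcal B_\theta:=\bigl\{y:\ U(y)>\tfrac12(e^{-t^2/2}+e^{-t^2}),\ V(y)\le-0.06\,t^4/n\bigr\}.
\]
Chebyshev's inequality for $U$, the Berry--Esseen theorem for $V$ and \eqref{eq:target} give $P(\Xi e\in\mathcal B_\theta)\ge\Phi(c\sqrt D/n)-C/\sqrt D$. Finally, let $p_1(a)=0$. If $\gamma<e^{-t^2}$, Chebyshev's inequality gives $P(\Xi a+v\in\mathcal B_\theta)\le C/D$. Otherwise, \eqref{eq:rival} shows that this probability is at most $P(V\le\E[V])\le1/2+C/\sqrt D$.
\end{proof}

We now embed $\Xi$ in a statistical model that hides it from the estimator. Let $\Gamma$ be an $(n-1)\times n$ standard Gaussian matrix independent of $(\theta,\Xi)$. Let $\hat\Gamma$ be $\Gamma$ with a row of ones appended; it is almost surely invertible. For a $D\times(n-1)$ matrix $M$ and $m\in\R^D$, let the observations be the columns of
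\[
\begin{pmatrix}\Gamma\\ \Pi\end{pmatrix},\qquad \Pi:=\Xi+(M,m)\hat\Gamma .
\]
For fixed $(\theta,M,m)$, they are i.i.d.\ with a law in $\mathcal P$. Define
\[
A:=\{(y_1,y_2)\in\R^{n-1}\times\R^D:\ y_2-My_1\in\mathcal B_\theta\}.
\]
Then $S_n\in A$ if and only if $\Xi e\in\mathcal B_\theta$.

Draw $Y=(Y_1,Y_2)$ from $\hat Q$ given the data. Let $a$ be the unique solution of $\Gamma a=Y_1$ and $p_1(a)=0$, and put $v:=Y_2-\Pi a$. Since $\Pi a=\Xi a+MY_1$, we have $Y\in A$ if and only if $\Xi a+v\in\mathcal B_\theta$. Give the entries of $(M,m)$ independent $N(0,\nu^2)$ priors, and average over $(\theta,M,m)$. This yields
\begin{equation}\label{eq:bayes}
\mathcal R(\hat Q,\mathcal P)\ge P(\Xi e\in\mathcal B_\theta)-P(\Xi a+v\in\mathcal B_\theta).
\end{equation}

Given $(\theta,\Xi,\Gamma)$, the matrix $\Pi$ is Gaussian with mean $\Xi$, and its rows are independent with covariance $\nu^2\hat\Gamma^\top\hat\Gamma$. By dominated convergence, replacing $\Pi$ with $(M,m)\hat\Gamma$ changes the joint law of $(\theta,\Xi,\Gamma,\Pi)$ by $o(1)$ in total variation as $\nu\to\infty$. The pair $(a,v)$ is generated from $(\Gamma,\Pi)$ by a fixed Markov kernel. After the replacement it is therefore independent of $(\theta,\Xi)$, and Lemma \ref{lem:test} applies conditionally on $(a,v)$. Letting $\nu\to\infty$ in \eqref{eq:bayes}, we obtain
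\[
\mathcal R(\hat Q,\mathcal P)\ge\Phi(c\sqrt D/n)-\frac12-\frac C{\sqrt D}\ge c'\min\Bigl\{1,\frac{\sqrt d}n\Bigr\}.
\]
The last inequality holds for large $C_0$, because $D\ge C_0n/2$. \qed

\subsection{Proof of Proposition \ref{prop:usual}}

(a) We may assume $\Sigma=I_d$ and $r_n\le1$. In Theorem \ref{thm:comp}, take $a=e$ and $b=N^{-1/2}(1,\dots,1)\in\R^N$, and let $N\to\infty$. The central limit theorem and lower semicontinuity give $\tv(S_n,Z)\le C_K\sqrt{d/n}$.

Next, $P^*(S_n^*\in A)$ is the average of $F_{u,\{x:sx\in A\}}$ over the law of $(u,s)=(\hat w,s_w)$. By Proposition \ref{prop:conc}, its mean absolute deviation is at most $C\eps_n$. For the bias, Pinsker's inequality gives $\tv(sZ,Z)\le C\sqrt d\,|s^2-1|$, and so
\[
\tv(sS(u),S_n)\le\tv(S(u),S_n)+2\tv(S_n,Z)+C\sqrt d\,|s^2-1| .
\]
Integrate this bound using \eqref{eq:bias} and $\E|s_w^2-1|\le Cn^{-1/2}$, which is shown in Appendix \ref{sec:efron}.

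(b) Let $A_n:=\{x:\sum_j\sin x_j<0\}$. It is disjoint from $-A_n$, so symmetric laws give it probability at most $1/2$. By \eqref{eq:cf}, $\sqrt n\E[\sin S_{n,1}]\to-e^{-1/2}/3$. Also, $\Var[\sum_j\sin S_{n,j}]\le d$. Chebyshev's inequality gives $P(S_n\notin A_n)=O(n/d)$.

(c) Let $t_n:=(dn)^{-1/4}$ and $A_n:=\{x:||x|^2/d-1|\le t_n\}$. Then $P(S_n\notin A_n)=P(G\notin A_n)\le2\sqrt{n/d}$. Unconditionally, $S_n^*$ has the law of $s_wG$. Hence, for large $n$,
\[
P(S_n^*\in A_n)\le P(G\notin A_n)+P(|s_w^2-1|\le3t_n).
\]
The variable $ns_w^2$ is Pearson's statistic for $n$ draws from $n$ equally likely cells, so $\sqrt n(s_w^2-1)$ converges in law to $N(0,2)$ \cite{Mo75}. Since $\sqrt n\,t_n\to0$, we get $\E[P^*(S_n^*\in A_n)]\to0$. \qed

\appendix
\section{Efron's weights satisfy (W)}\label{sec:efron}

Let $w_i=N_i-1$, $m_k:=n^{-1}\sum_iw_i^k$ and $m_0:=n^{-1}\sum_i1_{\{w_i=0\}}$. Since $N_1$ is binomial,
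\[
\E[m_2]=1-\frac1n,\qquad \E[m_3]=\Bigl(1-\frac1n\Bigr)\Bigl(1-\frac2n\Bigr),\qquad \E[m_4]\le4,\qquad \E[m_0]\ge\frac1e .
\]
Suppose that one of the $n$ draws is resampled, so that it moves from cell $I$ to cell $J$. For $k\in\{0,2,3,4\}$, this changes $nm_k$ by at most $C\{(1+N'_I)^3+(1+N'_J)^3\}$, where $N'$ counts the other $n-1$ draws. The vector $N'$ is independent of $(I,J)$, and the moments of its coordinates are bounded uniformly in $n$. The Efron--Stein inequality thus gives $\Var[m_k]\le C/n$. In particular,
\[
\E[(m_2-1)^2]+\E[(m_3-1)^2]\le C/n .
\]
By Chebyshev's inequality, the event $\{m_2\ge1/2,\ m_4\le5,\ m_0\ge1/4\}$ has probability at least $1-C/n$. On this event, $p_4(\hat w)=m_4/(nm_2^2)\le20/n$, so $\hat w\in\mathcal U_{20}$. Moreover,
\[
|p_3(\hat w)-n^{-1/2}|=n^{-1/2}|m_3m_2^{-3/2}-1|\le Cn^{-1/2}(|m_2-1|+|m_3-1|).
\]
Outside the event, we use $|p_3(\hat w)|\le1$. Taking expectations proves (W) with a universal $B$.

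\begin{thebibliography}{99}\small
\bibitem{Al86} W. K. Allard (1986). An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled. \emph{Proc. Sympos. Pure Math.} 44.
\bibitem{ABR10} S. Arlot, G. Blanchard and E. Roquain (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. \emph{Ann. Statist.} 38.
\bibitem{BC16} V. Bally and L. Caramellino (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22.
\bibitem{BKL26} P. Bizeul, B. Klartag and J. Lehec (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\bibitem{BCG20} S. G. Bobkov, G. P. Chistyakov and F. G\"otze (2020). Poincar\'e inequalities and normal approximation for weighted sums. arXiv:2011.09237.
\bibitem{BL97} S. Bobkov and M. Ledoux (1997). Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields} 107.
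\bibitem{Bu66} D. L. Burkholder (1966). Martingale transforms. \emph{Ann. Math. Statist.} 37.
\bibitem{CMU26} M. D. Cattaneo, R. P. Masini and W. G. Underwood (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.
\bibitem{CCK13} V. Chernozhukov, D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41.
\bibitem{CCKK26} V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
\bibitem{CFP19} T. A. Courtade, M. Fathi and A. Pananjady (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 55.
\bibitem{DZ20} H. Deng and C.-H. Zhang (2020). Beyond Gaussian approximation: Bootstrap for maxima of sums of independent random vectors. \emph{Ann. Statist.} 48.
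\bibitem{EP18} N. El Karoui and E. Purdom (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. \emph{J. Mach. Learn. Res.} 19.
\bibitem{FK24} X. Fang and Y. Koike (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. \emph{Ann. Appl. Probab.} 34.
\bibitem{Fa21} M. Fathi (2018). Higher-order Stein kernels for Gaussian approximation. arXiv:1812.02703.
\bibitem{GF23} A. Giessing and J. Fan (2023). A bootstrap hypothesis test for high-dimensional mean vectors. arXiv:2309.01254.
\bibitem{Ho63} W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\bibitem{Kl23} B. Klartag (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inven. Anal.}
\bibitem{KS12} B. Klartag and S. Sodin (2012). Variations on the Berry--Esseen theorem. \emph{Theory Probab. Appl.} 56.
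\bibitem{Ko24} Y. Koike (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.
\bibitem{Le01} M. Ledoux (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.
\bibitem{LM26} M. E. Lopes and R. Masini (2026). High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
\bibitem{MS26} G. Maillard and A. Saumard (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.
\bibitem{Mo75} C. Morris (1975). Central limit theorems for multinomial sums. \emph{Ann. Statist.} 3.
\bibitem{Su78} V. N. Sudakov (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. \emph{Soviet Math. Dokl.} 19.
\bibitem{Zh20} M. Zhilova (2020). Nonclassical Berry--Esseen inequalities and accuracy of the bootstrap. \emph{Ann. Statist.} 48.
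\end{thebibliography}

\end{document}
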